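# Scale collapse in decoupled probabilistic alignment under small constant-step SGD: a frozen-encoder analysis with a learnable log-scale and threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The decoupled sigmoid contrastive loss has an unbiased gradient at every batch size and has been proposed as a stable alternative to InfoNCE. We show that this unbiasedness cannot be strengthened to a guarantee of long-run stability. We freeze the encoder and train the logarithm of the scale $\alpha$ together with the threshold parameter by plain constant-step SGD. We assume that three kinds of batch can occur, subject to explicit inequalities between their scores: one with hard negatives, one with easy negatives, and one in which the negatives outrank the positive. Three training pairs suffice. Then, for every batch size, every sufficiently small step size and every $\delta>0$, almost surely only $\exp(O((\log\log T)^5))$ of the first $T$ iterates satisfy $\alpha\ge\delta$. In particular, SGD has no stationary distribution. If the data are finite and positives score higher than negatives on average, the exponent $5$ cannot be lowered below $2$. On those same data, InfoNCE with a learnable log-scale has a stationary distribution for every step size. So does the decoupled loss once its threshold parameter is frozen at the optimum or its scale is capped. The results are asymptotic and do not estimate when collapse first occurs.

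**Keywords:** contrastive learning; sigmoid loss; learnable temperature; stochastic gradient descent; Markov chain stability

**Mathematics Subject Classification:** 60J05, 68T07, 90C15

## 1. Introduction

Contrastive models multiply cosine similarities by a learned scale $\alpha>0$. CLIP [1] does so inside the InfoNCE loss [2]. SigLIP [3] uses a pairwise sigmoid loss and also learns a bias $\beta$. Both keep the scale positive by training $\log\alpha$, and CLIP caps the scale to prevent instability.

Zhao, Duan, Ying and Dong [4] studied a normalized sigmoid loss, called decoupled probabilistic alignment (DPA), in which $-\beta/\alpha$ is a global similarity threshold. Their Theorem 4.3 shows that its gradient in all parameters, including $\alpha$ and $\beta$, is unbiased for the same population objective at every batch size. They observed that DPA trains more stably than InfoNCE on micro-batches, and noted that their theorem does not guarantee stable convergence. We ask whether such a guarantee can be added. The most favorable case appears to be a frozen encoder, because the objective is then a convex logistic regression in $(\alpha,\beta)$.

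Existing theory does not settle this case. The analyses in [5, 6] concern minimizers of binary and softmax contrastive losses, and [7] concerns temperature annealing under Langevin dynamics. General results on stationary distributions of constant-step SGD [8–10] use strong convexity, dissipativity or coercivity, all of which fail in the variable $\log\alpha$.

The closest negative results are of two kinds. First, multiplicative noise can make a local maximum or an invariant set attract SGD when the step is large relative to the local signal [11, 12]. Second, Euler discretizations of diffusions with superlinear drift can fail to be ergodic at every step size, because Gaussian increments eventually reach the region where the scheme overshoots [13, 14]. Our result holds on one fixed dataset for all small steps, even when the noise takes finitely many values and the collapsed set $\alpha=0$ repels the iterates on average. Superlinear growth alone does not explain it, since InfoNCE with the same parametrization is stable.

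All our results concern a frozen encoder and plain constant-step SGD with the scale trained through $\log\alpha$. The contributions are the following.

- If hard, easy and inverted batches occur (condition (A) below), then at every batch size and every step size below an explicit $\eta_0$, the DPA scale exceeds a fixed level at only $\exp(O((\log\log T)^5))$ of the first $T$ iterates (Theorem 3.5). For scores with a positive continuous density, the same holds with exponent $11$ (Corollary 5.1).
- If moreover the data are finite and positives score higher on average (condition (B)), the scale exceeds a small fixed level at least $\exp(c(\log\log T)^2)$ times (Theorem 3.7). The upper bound therefore has the correct form.
- Under (A) and (B), InfoNCE is stable at every step size. DPA becomes stable if its bias is frozen at the optimum or its scale is capped (Theorem 4.1 and Proposition 4.2).

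The main step is to steer SGD along an unstable two-step oscillation by choosing the order of the batches. The idea of holding an unstable orbit with very small corrections is due to Ott, Grebogi and Yorke [15], and two-step oscillations of gradient descent are familiar from the edge of stability [16]. We also use standard cone arguments [17] and drift arguments [18].

## 2. Preliminaries

With the encoder frozen, a batch $\xi$ is a list of positive scores $S_1^+,\dots,S_I^+$ and negative scores $S_1^-,\dots,S_J^-$ in $[-1,1]$. Write $b=-\beta$ and $\sigma(a)=1/(1+e^{-a})$. For a fixed weight $\lambda>0$, the DPA loss is

$$
\mathcal L(\alpha,b;\xi)=\frac1I\sum_{i=1}^I\log\bigl(1+e^{b-\alpha S_i^+}\bigr)+\frac\lambda J\sum_{j=1}^J\log\bigl(1+e^{\alpha S_j^--b}\bigr).\tag{2.1}
$$

For batch size $B\ge2$, the choice $(I,J)=(1,B-1)$ is Eq (4.3) of [4], and $(I,J)=(B,B(B-1))$ is its average over anchors. Both are covered. Let $\mathcal J=\mathbb E\mathcal L$, and let $m_+$ and $m_-$ be the expected averages of the positive and negative scores.

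Put

$$
p_i=\frac{\sigma(b-\alpha S_i^+)}{I},\qquad q_j=\frac{\lambda\,\sigma(\alpha S_j^--b)}{J},\qquad G=\sum_ip_iS_i^+-\sum_jq_jS_j^-,
$$

and $p=\sum_ip_i$, $q=\sum_jq_j$. Then $\partial_\alpha\mathcal L=-G$, $\partial_b\mathcal L=p-q$, and $|G|\le p+q\le1+\lambda$. One SGD step of size $\eta$ on $(\log\alpha,\beta)$ is

$$
\alpha'=\alpha\exp(\eta\alpha G),\qquad b'=b-\eta(p-q).\tag{2.2}
$$

Batches are independent and identically distributed, so $z_t=(\alpha_t,b_t)$ is a Markov chain on $(0,\infty)\times\mathbb R$. We study

$$
N_T(\delta)=\#\{0\le t<T:\alpha_t\ge\delta\}.
$$

The temperature $v=1/\alpha$ can fall by only a bounded amount per step, because

$$
v'=ve^{-\eta\alpha G}\ge v-\eta G\ge v-\eta(1+\lambda).\tag{2.3}
$$

Let $\langle s,s'\rangle$ denote the batch whose positive scores all equal $s$ and whose negative scores all equal $s'$. We use two conditions.

**(A)** There are scores satisfying

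$$
0<s_1<s_2,\qquad s_0\le2s_1-s_2,\qquad 0<s_3<s_4<s_2,\tag{2.4}
$$

such that the *hard* batch $\langle s_2,s_1\rangle$, the *easy* batch $\langle s_2,s_0\rangle$ and the *inverted* batch $\langle s_3,s_4\rangle$ each have probability at least some $\pi_0>0$.

**(B)** The batch law has finite support, and $m_+>m_-$.

Under (A), define

$$
h=\frac{s_2-s_1}{2},\qquad \Lambda=e^2(1+\lambda)\max\{\lambda,\lambda^{-1}\}\frac{s_2}{s_1},\qquad \eta_0=\frac{h^3}{2\Lambda}.\tag{2.5}
$$

The number $\eta_0$ does not depend on the batch size. A *word* is a finite sequence of hard, easy and inverted batches. Positive constants $c,C$ may change between occurrences and may depend on the batch law, $\lambda$, $\eta$ and $\delta$. In the theorems they may also depend on $z_0$. We write $f\asymp g$ for $cg\le f\le Cg$.

**Lemma 2.1** (The population problem is well posed)**.** *Under (A) and (B), $\mathcal J$ is strictly convex on $\mathbb R^2$ and has a unique minimizer $(\alpha_*,b_*)$. Moreover, $\alpha_*>0$ and $\mathcal J(\alpha_*,b_*)<\mathcal J_0:=\min_b\mathcal J(0,b)$.*

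*Proof.* All batch losses are convex and nonnegative, and the hard loss is strictly convex. For the inverted batch and $\alpha\ge0$,

$$
\mathcal L\ge(b-\alpha s_3)_++\lambda(\alpha s_4-b)_+\ge c(\alpha+|b|),\tag{2.6}
$$

since the middle expression is positively homogeneous and vanishes on this half-plane only at the origin. The hard batch gives the corresponding bound for $\alpha\le0$. Hence a unique minimizer exists.

At $(0,\log\lambda)$ we have $\partial_b\mathcal J=0$ and $\partial_\alpha\mathcal J=-\lambda(m_+-m_-)/(1+\lambda)<0$. Thus $\mathcal J\ge\mathcal J_0$ for $\alpha\le0$ by convexity, and $\mathcal J<\mathcal J_0$ at some point with $\alpha>0$. □

The value $\mathcal J_0$ is the best loss available to a model that ignores the scores.

## 3. Theoretical diagnosis: collapse of the learned scale

We first reduce the problem to counting visits to a compact set. We then construct short words that start in this set and end at an extremely large temperature. By Eq (2.3), recovery takes a time at least proportional to that temperature.

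**Lemma 3.1** (Excursions from a compact set)**.** *Assume (A), and let $\eta>0$ and $0<\delta\le1$. Put $H(z)=\log\alpha+b^2/2$. One step increases $H$ by at most a constant $C_H$. There are a compact set $K\subset\{\alpha\ge\delta\}$ and constants $\zeta>0$, $\varrho\in(0,1)$ such that $\nu=\inf\{t\ge1:z_t\in K\}$ satisfies*

$$
\mathbb P_z(\nu>n,\ \alpha_n\ge\delta)\le Ce^{\zeta H(z)}\varrho^n\tag{3.1}
$$

*for every starting state $z$ and every $n\ge1$.*

*Proof.* Convexity gives $z\cdot\nabla\mathcal L(z)\ge\mathcal L(z)-(1+\lambda)\log2$. By Eq (2.2),

$$
H(z')-H(z)=-\eta\,z\cdot\nabla\mathcal L(z)+\tfrac12\eta^2(p-q)^2\le C_H-\eta\mathcal L(z).\tag{3.2}
$$

Choose $\zeta>0$ with $(1-\pi_0)e^{\zeta C_H}<1$. By Eqs (2.6) and (3.2), for all large $C_1$ there is $\varrho\in(0,1)$ such that

$$
\mathbb E_ze^{\zeta H(z')}\le\varrho\,e^{\zeta H(z)}\qquad\text{for }z\notin Q:=\{\alpha\le C_1,\ |b|\le C_1\}.\tag{3.3}
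$$

If $\alpha\le1$ and $|b|>|\log\lambda|+1$, then $p-q$ has the sign of $b$. Therefore

$$
\alpha\le1\quad\Longrightarrow\quad|b'|\le\max\{|b|,\ |\log\lambda|+1+\eta(1+\lambda)\}.\tag{3.4}
$$

For large $C_1$, a step from $Q\cap\{\alpha\le1\}$ consequently stays in $Q$.

Set $K=Q\cap\{\alpha\ge\delta\}$. Once the chain enters $Q\setminus K$, it stays there until it hits $K$. The event in Eq (3.1) thus implies that $z_1,\dots,z_n\notin Q$ and $e^{\zeta H(z_n)}\ge\delta^\zeta$. Iterating Eq (3.3) and applying Markov's inequality proves Eq (3.1). □

Repeating the hard batch sends $b$ to infinity. This growth is slow, and we use it only to reach a fixed large level.

**Lemma 3.2** (Reaching a large bias)**.** *Assume (A) and $\eta\le\eta_0$, and put $r=(s_1+s_2)/2$. From any state, a suitable finite number of inverted steps followed by repeated hard steps gives an orbit on which $b\to\infty$ and $\alpha r-b$ stays bounded.*

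*Proof.* First repeat the inverted batch, and let $\tilde r=(s_3+s_4)/2>0$. For this batch $p+q\ge\min\{1,\lambda\}$. By Eq (2.3), the increment of $\tilde rb-v$ is at most

$$
\eta\bigl(G-\tilde r(p-q)\bigr)=-\tfrac12\eta(s_4-s_3)(p+q)\le-c.
$$

Since $s_3,s_4>0$, we have $p\le q$ whenever $b\le-|\log\lambda|$. So $b$ is bounded below, and hence $v\to\infty$.

Once $\alpha\le1/2$, each step with $|b|\ge|\log\lambda|+1$ moves $b$ toward zero by an amount between $c$ and $\eta(1+\lambda)\le1/2$. We therefore reach a state with

$$
|w|\le w_0+1,\qquad\text{where }w=\alpha r-b,\quad w_0=|\log\lambda|+\log(s_2/s_1)+1.\tag{3.5}
$$

Now repeat the hard batch, for which $p=\sigma(-w-\alpha h)$ and $q=\lambda\sigma(w-\alpha h)$. In the region (3.5), $p+q\le\Lambda e^{-\alpha h}$. Since $h<1/2$, we have $(1+\alpha)^2e^{-\alpha h}\le h^{-2}$, and so

$$
\eta(1+\alpha)^2(p+q)\le h/2.\tag{3.6}
$$

In particular, $|\eta\alpha G|\le1$ and $|w'-w|\le2\eta\alpha^2|G|+\eta(p+q)\le1$.

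For $a,w\ge0$, we have $\sigma(-w-a)/\sigma(w-a)\le e^{-w}$. If $w\ge w_0$, this gives $p/q<s_1/s_2$, so $\alpha$ falls, $b$ rises and $w$ falls. If $w\le-w_0$, it gives $p>q$, so $\alpha$ rises, $b$ falls and $w$ rises. The region (3.5) is therefore invariant.

Let $\Phi=rb-v$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, together with Eq (3.6), we obtain

$$
\Phi'-\Phi\ge\eta h(p+q)-\eta^2\alpha G^2\ge\tfrac12\eta h(p+q).
$$

If $\Phi$ stayed bounded, then $p+q\to0$. As $w$ is bounded, this would force $\alpha\to\infty$ and $b\to\infty$, and hence $\Phi\to\infty$, a contradiction. So $\Phi\to\infty$, and $b\ge\Phi/r\to\infty$. □

At large $b$ there is a much faster route, on which the threshold $b/\alpha$ jumps back and forth between values near $s_1$ and $s_2$. To describe it, define

$$
x=\alpha s_1-b+\log b,\qquad y=b-\alpha s_2+\log b,
$$

$$
\rho=\log\frac{s_2}{s_1},\qquad x_*=\log\frac{\rho}{\eta\lambda},\qquad y_*=\log\frac\rho\eta.
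$$

For a large constant $\bar b$, consider the two strips

$$
\mathcal X=\{b\ge\bar b,\ |x-x_*|\le1\},\qquad\mathcal Y=\{b\ge\bar b,\ |y-y_*|\le1\},
$$

with coordinates $(x,b)$ and $(y,b)$, respectively. Asymptotic estimates below are uniform as $b\to\infty$, with $\eta$ fixed.

**Lemma 3.3** (An unstable oscillation that increases the bias)**.** *Assume (A) and $\eta>0$. For large $\bar b$, there is a $1$-Lipschitz function $\varphi:[\bar b,\infty)\to[x_*-\frac12,x_*+\frac12]$ with the following property. Suppose that a state in $\mathcal X$ has offset $d=\varphi(b)-x\in[0,b^{-3}]$. Then one hard step takes it into $\mathcal Y$, and a second takes it back into $\mathcal X$, with*

$$
0\le d''\le Cb^2d,\qquad b''-b=(2\rho+o(1))\frac{\log b}{b^2}.\tag{3.7}
$$

*Proof.* **One-step estimates.** On $\mathcal X$, the hard batch has $q=\lambda e^x/(b+e^x)$, while $p$ and its first derivatives are $O(e^{-cb})$. Up to errors that are exponentially small together with their first derivatives,

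$$
\log\frac{\alpha'}\alpha=-\eta\lambda e^x\,\frac{b-\log b+x}{b+e^x},\qquad b'-b=\frac{\eta\lambda e^x}{b+e^x}.\tag{3.8}
$$

On $\mathcal Y$, it is $q$ that is exponentially small. In the same sense,

$$
\log\frac{\alpha'}\alpha=\eta e^y\,\frac{b+\log b-y}{b+e^y},\qquad b'-b=-\frac{\eta e^y}{b+e^y}.\tag{3.9}
$$

It follows that

$$
\begin{aligned}
y'&=b\bigl[1-\exp\bigl(\rho(1-e^{x-x_*})\bigr)\bigr]+O(\log b)&&\text{on }\mathcal X,\\
x'&=b\bigl[\exp\bigl(\rho(e^{y-y_*}-1)\bigr)-1\bigr]+O(\log b)&&\text{on }\mathcal Y.
\end{aligned}\tag{3.10}
$$

Let $u$ stand for the centered coordinate $x-x_*$ or $y-y_*$ of the current strip. Let $u'$ be the centered coordinate of the other strip after the step. By Eq (3.10), for large $\bar b$,

$$
u\ge\tfrac12\ \Longrightarrow\ u'>1,\qquad u\le-\tfrac12\ \Longrightarrow\ u'<-1.\tag{3.11}
$$

In Eqs (3.8) and (3.9), $\log(\alpha'/\alpha)$ is bounded. Its $u$-derivative is $-\eta\lambda e^x+o(1)$ or $\eta e^y+o(1)$, respectively, and its $b$-derivative is $O(b^{-2}\log b)$. Also $\alpha\asymp b$, and $\alpha$ has bounded derivatives in $(u,b)$. Hence

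$$
\partial_uu'\asymp b,\qquad\partial_bu'=O(1),\qquad\partial_ub'=O(1/b),\qquad\partial_bb'=O(1).
$$

Each strip is convex in its coordinates. Integrating along a segment shows that two states in one strip with $|\Delta b|\le|\Delta u|$ and $\Delta u\ne0$ satisfy

$$
2\le\frac{\Delta u'}{\Delta u}\le Cb_{\max},\qquad|\Delta b'|\le\tfrac12|\Delta u'|,\tag{3.12}
$$

where $b_{\max}$ is the larger of their two values of $b$.

**Gain over two steps.** A hard step from $\mathcal X$ increases $b$. Suppose that $z\in\mathcal X$, $z'\in\mathcal Y$ and $|x''-x_*|\le1$. Then $\alpha s_1$ and $\alpha''s_1$ both equal $b-\log b+O(1)$, and $\alpha's_2=b+\log b+O(1)$. Consequently $\log(\alpha/\alpha')=\rho+o(1)$ and $\log(\alpha''/\alpha)=O(1/b)$. Eqs (3.8) and (3.9) give

$$
\begin{aligned}
b''-b&=\frac{\log(\alpha/\alpha')}{\alpha s_1}-\frac{\log(\alpha''/\alpha')}{\alpha's_2}+O(e^{-cb})\\
&=(\rho+o(1))\Bigl(\frac1{\alpha s_1}-\frac1{\alpha's_2}\Bigr)+O(b^{-2})=(2\rho+o(1))\frac{\log b}{b^2}.
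\end{aligned}\tag{3.13}
$$

In particular, $b''>b$, so $z''\in\mathcal X$.

**The invariant curve.** Let $\Gamma\subset\mathcal X$ be the set of states whose orbit under hard steps alternates between $\mathcal X$ and $\mathcal Y$ forever. Fix $b\ge\bar b$ and take the segment that crosses $\mathcal X$ at this value of $b$.

By Eq (3.11), the image of this segment contains an arc in $\mathcal Y$ joining the two sides of that strip. By Eqs (3.11) and (3.13), the image of that arc contains an arc in $\mathcal X$ joining its two sides. Continuing gives nested nonempty compact subsegments. Their intersection lies in $\Gamma$.

Two points of $\Gamma$ cannot have $|\Delta x|>|\Delta b|$, since Eq (3.12) would then double their separation indefinitely. Thus $\Gamma$ is the graph of a $1$-Lipschitz function $\varphi$. Two hard steps map $\Gamma$ into itself, and Eq (3.11) shows that $|u|<1/2$ along all its orbits.

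**Nearby states.** Let $0<d\le b^{-3}$, and compare $(x,b)$ with $(\varphi(b),b)\in\Gamma$. By Eq (3.12), their separation in $u$ is at most $Cb^{-2}$ after one step and at most $Cb^{-1}$ after two. The first state therefore passes through $\mathcal Y$ and returns to $\mathcal X$, and Eq (3.13) applies.

The final separation in $x$ keeps its sign and is at most $Cb^2d$. The final separation in $b$ is at most half as large. Since $\varphi$ is $1$-Lipschitz, Eq (3.7) follows. The case $d=0$ is immediate. □

Each oscillation can multiply the offset by order $b^2$. Easy batches remove this error at a polynomial cost.

**Lemma 3.4** (Short words that cause a deep collapse)**.** *Assume (A) and $\eta\le\eta_0$, and let $K\subset(0,\infty)\times\mathbb R$ be compact. For all large $R$ and every $z\in K$, there is a word of length at most $CR^5$ that leads from $z$ to a state with*

$$
v\ge\exp(e^{cR}).\tag{3.14}
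$$

*Before its last two steps, the orbit satisfies $\alpha\le CR$. The constants are uniform over $z\in K$.*

*Proof.* **Effect of an easy step.** Fix $\bar s\in(r,s_2)$, and let

$$
\mathcal W=\{b\ge\bar b,\ x\le x_*+1,\ b/\alpha\le\bar s\}.
$$

For large $\bar b$, this set contains $\mathcal X$. On $\mathcal W$ we have $\alpha\asymp b$, and the easy batch has $p\asymp e^{b-\alpha s_2}\le e^{-cb}$. Since $s_0+s_2\le2s_1$,

$$
q/p\le Ce^{\alpha(s_0+s_2)-2b}\le Ce^{2x}/b^2=O(b^{-2}).
$$

An easy step from $\mathcal W$ therefore increases $\alpha$, and

$$
x'-x\asymp b^2p,\qquad b-b'\asymp p.\tag{3.15}
$$

On $\mathcal X$ we have $b^2p\asymp\omega(b)$, where

$$
\omega(b)=b^2\exp\bigl(b-(s_2/s_1)(b-\log b)\bigr).
$$

This function is exponentially small, and it changes by a bounded factor over intervals of length one. Since $\varphi$ is $1$-Lipschitz, an easy step within $\mathcal X$ lowers the offset by an amount between $c\,\omega(b)$ and $C_2\,\omega(b)$.

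Call a state *locked* if it lies in $\mathcal X$, has $b\ge\bar b+1$, and satisfies $0\le d\le C_2\omega(b)$. To *correct* a state with $d\ge0$, apply easy steps for as long as the resulting offset remains nonnegative.

**Reaching a locked state.** From any state, Lemma 3.2 leads to an arbitrarily large value $b=b^\circ$ with $b/\alpha$ close to $r$. This state lies in $\mathcal W$ and has $-x\asymp b^\circ$.

Now apply easy steps. The ratio $b/\alpha$ decreases, and $x$ increases by exponentially small amounts. By Eq (3.15), $b$ falls by only $O(1/b^\circ)$ in total while $x\le x_*+1$. The orbit thus remains in a compact part of $\mathcal W$, where the increments of $x$ are bounded below. After finitely many steps it enters the open set

$$
\mathcal O=\{b>\bar b+2,\ x_*-1<x<x_*-\tfrac12\}.
$$

Here $d>0$. Correction takes at most $C/\omega(b)$ steps, changes $b$ by $O(b^{-2})$, and ends at a locked state.

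By continuity, a word that sends a state into $\mathcal O$ also sends a neighborhood of that state into a bounded part of $\mathcal O$. Finitely many such neighborhoods cover $K$. Hence every $z\in K$ can be led to a locked state in a uniformly bounded number of steps, along a uniformly bounded orbit.

**Polynomial growth.** From a locked state, apply two hard steps and then correct. Call this a round. Lemma 3.3 applies because $C_2\omega(b)\le b^{-3}$.

After the hard steps, $0\le d\le Cb^2\omega(b)$. Correction then takes at most $Cb^2$ steps and lowers $b$ by $O(\omega(b))$. By Eq (3.7), the whole round raises $b$ by an amount between $b^{-2}$ and $1$, and it ends at a locked state. After at most $R^3$ rounds, containing at most $CR^5$ steps in total, we reach a locked state with $R\le b\le R+1$.

**The collapse.** One more hard step leads into $\mathcal Y$, where

$$
b=R+O(1),\qquad\alpha s_2=R+O(\log R).\tag{3.16}
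$$

Apply the inverted batch. Since $s_3,s_4<s_2$, we have $p=1-o(1)$ and $q=o(1)$, so $G\ge s_3/2$. The new scale $\tilde\alpha$ is at least $e^{cR}$, while $b$ is still $R+O(1)$.

Finally, apply the hard batch. Now $p=o(1)$ and $q=\lambda-o(1)$, so $G\le-\lambda s_1/2$. The resulting temperature is at least $\tilde\alpha^{-1}\exp(\eta\lambda s_1\tilde\alpha/2)$. This gives Eq (3.14) after decreasing $c$. □

**Theorem 3.5** (Collapse of DPA at every small step size)**.** *Assume (A) and $0<\eta\le\eta_0$. For every initial state and every $\delta>0$, the chain (2.2) almost surely satisfies*

$$
N_T(\delta)\le\exp\bigl(C(\log\log T)^5\bigr)\qquad\text{for all large }T.\tag{3.17}
$$

*The same bound holds for $\mathbb EN_T(\delta)$. The chain has no stationary distribution on $(0,\infty)\times\mathbb R$, and almost surely*

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathcal J(z_t)\ge\mathcal J_0.\tag{3.18}
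$$

*Proof.* We may assume $\delta\le1$. Take $K$ from Lemma 3.1. Apply Lemma 3.4 with $R=C_3\log\log T$, where $C_3$ is so large that the bound in Eq (3.14) exceeds $1/\delta+\eta(1+\lambda)T$. By Eq (2.3), the scale stays below $\delta$ for at least $T$ steps after the word is completed. The words have length at most some integer $n_T\le C(\log\log T)^5$.

Start a trial at the first visit to $K$. Declare it successful if the next batches spell the word assigned to the current state. Start each later trial at the first visit to $K$ that comes at least $n_T$ steps after the previous start.

Conditionally on the past, each trial succeeds with probability at least $\pi_0^{n_T}$. After a success, no further trial starts before time $T$. Each trial accounts for at most $n_T$ visits to $K$. The expected number of visits to $K$ before time $T$ is therefore at most $n_T\pi_0^{-n_T}$.

Summing Eq (3.1) over $n$ shows that each excursion from $K$ contains a bounded expected number of iterates with $\alpha\ge\delta$. The same is true before the first visit. By the strong Markov property,

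$$
\mathbb EN_T(\delta)\le C\bigl(1+n_T\pi_0^{-n_T}\bigr)\le\exp\bigl(C(\log\log T)^5\bigr).
$$

Markov's inequality and the Borel–Cantelli lemma give $N_{2^j}(\delta)\le j^2\exp(C(\log j)^5)$ for all large $j$, almost surely. Monotonicity in $T$ yields Eq (3.17).

In particular, $N_T(\delta)/T\to0$ from every initial state. By bounded convergence, a stationary distribution would give zero mass to $\{\alpha\ge\delta\}$ for all $\delta>0$, which is impossible. Finally, $\mathcal J\ge0$ everywhere, and $\mathcal J(\alpha,b)\ge\mathcal J_0-(1+\lambda)\delta$ for $0<\alpha<\delta$. Letting $\delta\to0$ along a sequence proves Eq (3.18). □

We next show that the collapse is not caused by attraction to $\alpha=0$, and that Eq (3.17) has the correct form.

**Lemma 3.6** (The collapsed set repels on average)**.** *Let $\eta>0$ and $m_+>m_-$. Put $Y=v-\frac12(m_++m_-)b$. There is $\delta_0\in(0,1]$ such that $\mathbb E_z[Y'-Y]\le-c$ for all states with $\alpha<\delta_0$.*

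*Proof.* Uniformly in $b$ and in the batch, as $\alpha\to0$,

$$
v'-v=-\eta G+O(\alpha),\qquad Ip_i=\sigma(b)+O(\alpha),\qquad Jq_j=\lambda\sigma(-b)+O(\alpha).
$$

Therefore

$$
\mathbb E_z[Y'-Y]=-\tfrac12\eta(m_+-m_-)\bigl(\sigma(b)+\lambda\sigma(-b)\bigr)+O(\alpha).
$$

The claim follows from $\sigma(b)+\lambda\sigma(-b)\ge\min\{1,\lambda\}$. □

**Theorem 3.7** (Recovery on finite data)**.** *Assume (A) and (B), and let $\eta>0$ and $0<\delta\le\delta_0$. From every initial state, almost surely,*

$$
N_T(\delta)\ge\exp\bigl(c(\log\log T)^2\bigr)\qquad\text{for all large }T.\tag{3.19}
$$

*Proof.* Take $K$ and $\nu$ from Lemma 3.1. The following bounds are uniform over starting states in $K\cup\{z_0\}$.

During the first $n$ steps, $H\le Cn$. This gives $|b|\le C\sqrt n$ whenever $\alpha\ge1$, and Eq (3.4) extends the bound to all these steps.

Let $\gamma$ be the smallest nonzero absolute value of a score. If $\alpha\gamma\ge2|b|$, every positive term of $G$ is exponentially small, and $G\le(1+\lambda)e^{-\alpha\gamma/2}$. In that case $\alpha'\le\alpha+C$. Otherwise $\alpha\le C\sqrt n$, and so $\alpha'\le e^{C\sqrt n}$. Thus, for every sequence of batches,

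$$
\max_{t\le n}\alpha_t\le e^{C\sqrt n},\qquad v_n\le v_0\exp\Bigl(\eta(1+\lambda)\sum_{t<n}\alpha_t\Bigr)\le\exp(e^{C\sqrt n}).
$$

Let $\nu_n$ be the first time $t\ge n$ with $\alpha_t\ge\delta$. By Eq (3.4), $Y\ge-C\sqrt n$ from time $n$ through time $\nu_n$. Lemma 3.6 and optional stopping give $\mathbb E\nu_n\le\exp(e^{C\sqrt n})$. Also, Eq (3.1) gives $\mathbb P(\nu>\nu_n)\le C\varrho^n$. By Markov's inequality, for a sufficiently large $C_4$,

$$
\mathbb P\bigl(\nu>\exp(e^{C_4\sqrt n})\bigr)\le C\varrho^n.
$$

So $K$ is visited infinitely often.

Take $n$ to be a large multiple of $\log j$. By the Borel–Cantelli lemma, the $j$-th excursion from $K$ lasts at most $\exp(e^{C\sqrt{\log j}})$ steps for all large $j$. After increasing $C$, the same expression bounds the time of the $j$-th visit. Inverting this bound gives Eq (3.19). □

**Analysis.** A positive pair whose score lies between zero and the threshold asks for a larger scale. When $b$ is large, this request multiplies $\alpha$ by $e^{cb}$ but changes $b$ by only a bounded amount. The threshold drops almost to zero, and the next negative with a positive score drives the temperature to $\exp(e^{cb})$.

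On a fixed separable sample, logistic gradient descent increases its parameters only logarithmically in time [19]. This suggests that a large $b$ should be too rare to matter when $\eta$ is small. Lemmas 3.3 and 3.4 show otherwise: some batch order reaches level $b$ in $O(b^5)$ steps. Its probability is at least $e^{-Cb^5}$, and the doubly exponential recovery time outweighs this rarity at every $\eta\le\eta_0$.

## 4. Stability without a learnable threshold or with a capped scale

For one anchor, the InfoNCE loss is

$$
\log\Bigl(1+\sum_{j=1}^{B-1}e^{\alpha(S_j^--S^+)}\Bigr).\tag{4.1}
$$

We also allow its average over the anchors of a batch. It depends only on score differences, so it has no threshold. At large $\alpha$, a ranking error can only ask for a smaller scale.

**Theorem 4.1** (Stability of InfoNCE and of DPA with a frozen bias)**.** *Assume (A) and (B). Run SGD on $\log\alpha$ with any constant step $\eta>0$, using either InfoNCE or the DPA loss with $b$ fixed at $b_*$. From every initial value,*

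$$
\sup_{T\ge1}\frac1T\sum_{t<T}\mathbb E\bigl[\alpha_t+\alpha_t^{-1}\bigr]<\infty.\tag{4.2}
$$

*Hence $\mathbb EN_T(\delta)\ge(1-C\delta)T$ with $C$ independent of $\delta$, and a stationary distribution exists.*

*Proof.* In both cases $\alpha'=\alpha e^{\eta\alpha G_\xi(\alpha)}$, where $-G_\xi$ is the derivative of the batch loss. The finitely many continuous functions $G_\xi$ have three properties.

(i) For some $\gamma>0$, we have $|G_\xi|\le C$ and $G_\xi(\alpha)\le Ce^{-\gamma\alpha}$.

(ii) For the inverted batch, $G_\xi(\alpha)$ has a negative limit as $\alpha\to\infty$.

(iii) $\mathbb EG_\xi(0)>0$.

For InfoNCE, take $\gamma$ to be the smallest nonzero absolute score difference. The limit in (ii) is $s_3-s_4$, and $\mathbb EG_\xi(0)=(1-1/B)(m_+-m_-)$. For DPA, take $\gamma$ to be the smallest nonzero absolute score. The limit in (ii) is $-\lambda s_4$, and (iii) follows from Lemma 2.1.

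By (i), $\alpha'-\alpha\le C\alpha^2e^{-\gamma\alpha}$, so one step increases $e^{\gamma\alpha/2}$ by at most a constant. By (i) and (ii), an inverted step maps every $\alpha$ below a fixed constant. Thus $e^{\gamma\alpha_t/2}\le C(1+A_t)$, where $A_t$ is the number of steps since the last inverted batch, or since the start if none has occurred. As $\mathbb P(A_t\ge n)\le(1-\pi_0)^n$,

$$
\sup_t\mathbb Ee^{a\alpha_t}<\infty\qquad\text{for every }a>0.\tag{4.3}
$$

By (iii), $\mathbb Ee^{-2\eta\alpha G_\xi(\alpha)}\le1-c\alpha$ for small $\alpha$. For the remaining $\alpha$, the temperature $v$ is bounded and $(v')^2\le Ce^{C\alpha}$. In all cases,

$$
\mathbb E\bigl[(v')^2\mid\alpha\bigr]\le v^2-cv+Ce^{C\alpha}.
$$

Summing over time and using Eq (4.3) proves Eq (4.2). Markov's inequality gives the bound on $\mathbb EN_T(\delta)$.

A Markov chain whose transition operator preserves bounded continuous functions, and whose time-averaged laws are tight, has a stationary distribution [18, Chapter 12]. The first condition holds because the updates are continuous. The second follows from Eq (4.2). □

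**Proposition 4.2** (Stability of DPA with a capped scale)**.** *Let the batch law satisfy $m_+>m_-$, and let $\eta,\bar\alpha>0$. Keep the update of $b$ in Eq (2.2), and use $\alpha'=\min\{\bar\alpha,\alpha e^{\eta\alpha G}\}$. If $\alpha_0\le\bar\alpha$, then $b_t$ is bounded and $\sup_t\mathbb Ee^{a/\alpha_t}<\infty$ for some $a>0$. In particular, a stationary distribution exists.*

*Proof.* For $|b|>|\log\lambda|+\bar\alpha$, the difference $p-q$ has the sign of $b$. Hence $b_t$ is bounded. Since $\alpha\le\bar\alpha$, the increments of $v$ are bounded, and so are those of the function $Y$ in Lemma 3.6.

For sufficiently small $\alpha$, the cap is inactive and $Y$ has drift at most $-c$. For all other $\alpha$, the value $Y'$ is bounded. A second-order expansion of the exponential therefore gives, for small $a>0$,

$$
\mathbb E_ze^{aY'}\le(1-ca/2)e^{aY}+C.
$$

Iteration proves the moment bound. A stationary distribution exists by the criterion used in Theorem 4.1. □

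## 5. Examples and scope

### 5.1. A dataset with three pairs

Let $t_1,t_2,t_3$ be orthonormal targets in $\mathbb R^4$, and pair anchor $i$ with $t_i$. Give the three predicted embeddings the following similarities to the targets:

$$
\begin{pmatrix}0.6&0.4&0.2\\0.4&0.2&0.2\\0.2&0.2&0.6\end{pmatrix}.
$$

Each row has norm below one, so a fourth coordinate completes it to a unit vector. Draw one pair uniformly, and draw $B-1$ independent negatives from the target marginal, as in Theorem 4.3 of [4].

The first anchor produces the hard batch $\langle0.6,0.4\rangle$ and the easy batch $\langle0.6,0.2\rangle$. The second produces the inverted batch $\langle0.2,0.4\rangle$. Each has probability at least $3^{-B}$. Also $m_+=7/15>1/3=m_-$. Conditions (A) and (B) therefore hold for every $B\ge2$, and Table 1 applies.

**Table 1.** Long-run behavior of constant-step SGD with a frozen encoder under (A) and (B).

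| Loss | Trained variables | Step sizes | Stationary distribution |
|---|---|---|---|
| DPA | $\log\alpha$ and $\beta$ | all $\eta\le\eta_0$ | none |
| InfoNCE | $\log\alpha$ | all $\eta>0$ | exists |
| DPA with $\beta=-b_*$ | $\log\alpha$ | all $\eta>0$ | exists |
| DPA with $\alpha\le\bar\alpha$ | $\log\alpha$ and $\beta$ | all $\eta>0$ | exists |

### 5.2. Continuous scores

The collapse does not require the batch law to have atoms.

**Corollary 5.1** (Collapse under a small-ball condition)**.** *Let $s_0,\dots,s_4$ satisfy Eq (2.4), and let $\eta\le\eta_0$. Suppose that there are $c,k>0$ such that, for each of the three batches in (A) and every $\varepsilon\in(0,1)$, the random batch lies within maximum-norm distance $\varepsilon$ of it with probability at least $c\varepsilon^k$. Then Theorem 3.5 holds with the exponent $5$ replaced by $11$.*

*Proof.* The bound $\mathcal L\ge c(\alpha+|b|)$ in Eq (2.6) holds uniformly on a small neighborhood of the inverted batch. Hence Lemma 3.1 remains valid.

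Take a word from Lemma 3.4, and let $n=\lceil CR^5\rceil$ bound its length. In the coordinates $(\log\alpha,b)$, and within distance one of its orbit before the last two steps, the update is Lipschitz in the state and the scores with constant $L=CR^2$.

Perturb each batch by at most $\varepsilon=L^{-2n}$. By induction, the accumulated error before the last two steps is at most $nL^n\varepsilon\le1/R$. So Eq (3.16) still holds. The last two steps use only that relation and strict inequalities between scores, so they still give Eq (3.14).

The perturbed words have total probability at least $(c\varepsilon^k)^n\ge e^{-CR^{11}}$. The proof of Theorem 3.5 now applies with this success probability. □

The hypothesis holds whenever the scores have a positive continuous joint density on the open cube. An example is the synthetic model of [4], with uniform spherical targets and Gaussian input noise, when the per-anchor loss is used and the encoder is frozen at the normalized identity map. Theorems 3.7 and 4.1 use finite support, and we do not claim them for continuous laws.

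### 5.3. Limits of the results

The source [4] does not specify how $\alpha>0$ is enforced, and we have used the logarithmic parametrization of [1, 3]. Our theorems do not cover a trainable encoder, decreasing steps or adaptive optimizers. The constants are not tracked, and for small $\eta$ the first collapse may lie far beyond any practical training horizon. The results therefore do not contradict the finite runs reported in [4]. They rule out a stability guarantee that holds for all time under the hypotheses of its Theorem 4.3.

## 6. Conclusions

Unbiasedness of the DPA gradient does not imply long-run stability, even for a frozen encoder on three training pairs with a strictly convex population objective. When the log-scale and the bias are trained together with any sufficiently small constant step, the scale stays above a small fixed level at only $\exp((\log\log T)^{\Theta(1)})$ of the first $T$ iterates on such data. InfoNCE is stable on the same data at every step size. Freezing the bias at its optimum or capping the scale removes the collapse.

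Two questions remain open: the exact exponent between $2$ and $5$, and whether collapse occurs for steps larger than $\eta_0$.
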